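# False discovery control for graphical models with measurement error: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mingelgrin and Wang (2026) showed that a Gaussian graphical model can be estimated from noisy data with asymptotic false discovery rate control, given only an upper bound on the noise level. Their proof applies the delta method twice, first to matrix inversion and then to the partial correlation, and ends by invoking the Benjamini–Yekutieli theorem. We give a self-contained proof of about one page that takes no derivatives. At an absent edge, the numerator of the test statistic is exactly the inner product of a consistent estimate with the error of a $p$-dimensional sample moment. The central limit theorem and the integral of a step function then give the result. We also make explicit a fourth-moment condition that the original proof uses without stating it. We weaken this condition and show that the theorem is false if it is dropped.

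## 1 INTRODUCTION

A conditional independence graph records which pairs of variables remain dependent once all the others are held fixed (Lauritzen, 1996). Such graphs are often estimated from noisy measurements, such as gene expression counts. Conditioning on a noisy copy of a variable removes only part of its influence, so an analysis that ignores the noise can report many edges that are absent from the graph of interest.

Mingelgrin and Wang (2026), henceforth MW, proposed a remedy that needs only an upper bound on the share of variance due to noise. They test each edge at every admissible noise level, keep the largest p-value, and apply the procedure of Benjamini and Yekutieli (2001). Their main result, Theorem 2, is that the resulting graph has asymptotic false discovery rate (FDR) at most the nominal level.

Most of their proof goes into calibrating a single test. It starts from the joint limit law of the sample covariance matrix. It carries this law through matrix inversion, using a Jacobian formula of Roverato and Whittaker (1998). It then rescales the entries and applies a second delta method to reach the partial correlation.

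We show that these steps can be skipped. The normalization of the partial correlation cancels against its standard error. What remains is an entry of an inverse matrix, and at an absent edge a one-line identity expresses that entry through a sample mean. The variance is identified by expanding one quadratic form. We also prove the multiple testing step directly. The procedure and its test statistic are unchanged, and no result of MW is used.

## 2 PRELIMINARIES

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, where $p\ge2$ is fixed and $\Sigma\succ0$, and write $\Omega=\Sigma^{-1}$. The edge set $E$ consists of the pairs $u<v$ with $\Omega_{uv}\neq0$. There are $m=p(p-1)/2$ pairs, of which $m_0=m-|E|$ are absent edges. An estimate $\hat E$ based on $n$ observations has
$$\mathrm{FDR}_n=\mathbb E\left[\frac{|\hat E\setminus E|}{\max\{|\hat E|,1\}}\right].$$

We write $e_j$ for the $j$th coordinate vector and $A_D$ for the diagonal part of a matrix $A$. The Isserlis matrix of a symmetric matrix $A$ has entries
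$$\mathrm{Iss}(A)_{ij,kl}=A_{ik}A_{jl}+A_{il}A_{jk},\qquad i\le j,\ k\le l.$$
For a $\mathcal N(0,A)$ vector, this is the covariance matrix of the pairwise products of its coordinates (Isserlis, 1918). A nonconstant polynomial of a random vector with a density is not almost surely constant, so $\mathrm{Iss}(A)\succ0$ whenever $A\succ0$. Beyond these facts, Theorems 1 and 2 use only the law of large numbers, the i.i.d. central limit theorem, and the Slutsky and portmanteau lemmas.

The only earlier proof of the theorem that we know is that of MW, but each device we use has precedents. Selecting a graph by edge-wise tests follows Drton and Perlman (2007), and Lord (1974) already tested partial correlations corrected for measurement error. Our identity (5) is one entry of the resolvent identity. Arguments of this estimating-equation type are standard for corrected least squares (Fuller and Hidiroglou, 1978; Fuller, 1980). For noiseless data, Janková and van de Geer (2015) similarly reduce an estimated precision entry to an average of quadratic forms, up to a remainder. Maximizing a p-value over a nuisance parameter is classical (see Berger and Boos, 1994), and we use it as MW do. The step function in Appendix A.2 comes from R. Wang (2022, second proof of Theorem 4), who points to a similar argument of Blanchard and Roquain (2008). Sajadi (2026) also tests conditional independence under a bound on the noise, but analyzes a different statistic.

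## 3 PROPOSED ARGUMENT

We first describe the model and the test statistic, and then state the FDR guarantee. Theorems 1 and 2 are numbered to match their counterparts in MW. The proofs are in Appendix A.

### 3.1 ASSUMED MODEL

The first two assumptions are those of MW.

**Assumption 1.** *The data are $n$ i.i.d. copies of $W=X+U$, where $U$ is centered, is independent of $X$, and has diagonal covariance $D$. Write $\Theta=\mathrm{cov}(W)=\Sigma+D$.*

**Assumption 2.** *Either (a) $D=\delta\Theta_D$ for some $\delta\in[0,1)$, or (b) $D=\delta I$ for some $\delta\ge0$.*

MW state their theorem for case (a), and we write the formulas for that case. The small changes for case (b) are given in Appendix A.1.

Let $Q=(W_jW_k)_{j\le k}$ and, when $U$ has finite fourth moments, let $\Gamma=\mathrm{cov}(Q)$. Since $W$ has a density, $\Gamma\succ0$.

**Assumption 3.** *$U$ has finite fourth moments, and $\Gamma\preceq\mathrm{Iss}(\Theta)$.*

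Gaussian errors satisfy Assumption 3 with equality. MW do not list this assumption, but the first display of their Appendix A.1 asserts that the sample covariance has asymptotic covariance $\mathrm{Iss}(\Theta)$. That assertion is the equality $\Gamma=\mathrm{Iss}(\Theta)$. Thus Assumption 3 covers every case in which their proof applies. Section 3.3 shows that it covers more, and that it cannot be omitted.

Let $\hat\Theta$ be the sample covariance of the observations $W^{(1)},\dots,W^{(n)}$. With or without centering, and with divisor $n$ or $n-1$,
$$\hat\Theta=\frac1n\sum_{i=1}^nW^{(i)}W^{(i)\top}+O_P(1/n).\tag{1}$$

For a candidate noise level $d\ge0$, put $S_d=\Theta-d\Theta_D$, so that $S_\delta=\Sigma$. Suppose that $S_d\succ0$, and write $K=S_d^{-1}$. Let $M$ be the diagonal matrix with entry $1$ at the pairs $j<k$ and $1-d$ at the pairs $j=k$. The test of MW is defined through the matrix
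$$V_S=C\,\mathrm{Iss}(\Theta)\,C^\top,\qquad C=\mathrm{Iss}(K)\,\mathrm{Iss}(I)^{-1}M.$$
For the pair $u<v$, only row $uv$ of $C$ matters. Call this row $c^\top$. The matrix $\mathrm{Iss}(I)$ is diagonal, with entry $1$ at $j<k$ and $2$ at $j=k$, so
$$c_{jk}=K_{uj}K_{vk}+K_{uk}K_{vj}\quad(j<k),\qquad c_{jj}=(1-d)K_{uj}K_{vj}.\tag{2}$$
Set
$$s_{uv}(d)=\sqrt{(V_S)_{uv,uv}}=\sqrt{c^\top\mathrm{Iss}(\Theta)\,c}.$$
This is positive because $c_{uv}=K_{uu}K_{vv}+K_{uv}^2>0$.

A hat on any of these quantities means that $\Theta$ is replaced by $\hat\Theta$. MW (Appendix A.2) divide the adjusted partial correlation $-\hat K_{uv}/(\hat K_{uu}\hat K_{vv})^{1/2}$ by its estimated asymptotic standard deviation $\hat s_{uv}(d)/(\hat K_{uu}\hat K_{vv})^{1/2}$. The common factor cancels, so their statistic and p-value are
$$T_{uv}(d)=-\frac{(\hat S_d^{-1})_{uv}}{\hat s_{uv}(d)},\qquad \pi_{uv}(d)=2\left[1-\Phi\left(\sqrt{n-p+1}\,|T_{uv}(d)|\right)\right],\tag{3}$$
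where $\Phi$ is the standard normal distribution function. We set $T_{uv}(d)=0$ if $\hat S_d$ is not positive definite.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $U$ has finite fourth moments, and that $\Omega_{uv}=0$. Then, with $c$ evaluated at $d=\delta$,*
$$\sqrt{n-p+1}\;T_{uv}(\delta)\xrightarrow{d}\mathcal N(0,r^2),\qquad r^2=\frac{c^\top\Gamma c}{c^\top\mathrm{Iss}(\Theta)\,c}>0.$$
*In particular, $r\le1$ under Assumption 3, and $r=1$ when $\Gamma=\mathrm{Iss}(\Theta)$.*

### 3.2 FALSE DISCOVERY CONTROL UNDER PARTIAL IDENTIFICATION

The true level $\delta$ is unknown, and the analyst supplies a bound $\delta_{\max}$. Algorithm 1 restates the procedure of MW. They require $\hat S_d$ to be positive definite over the range searched, and we build this requirement into the first step.

> **Algorithm 1** (Mingelgrin and Wang, 2026)
>
> **Input:** $\hat\Theta$, a level $\alpha\in(0,1)$, and a bound $\delta_{\max}$.
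>
> 1. Let $\mathcal I=\{d\in[0,\delta_{\max}]:\hat S_d\succ0\}$.
> 2. For each $u<v$, let $\pi^\star_{uv}=\sup_{d\in\mathcal I}\pi_{uv}(d)$, or $1$ if $\mathcal I$ is empty. Sort these values as $\pi^{(1)}\le\dots\le\pi^{(m)}$.
> 3. Put $H_m=\sum_{i=1}^m1/i$ and $\tau=\alpha/(mH_m)$. Let $k$ be the largest $i$ with $\pi^{(i)}\le i\tau$, or $0$ if there is none.
>
> **Output:** the set $\hat E$ of the $k$ pairs with the smallest $\pi^\star_{uv}$.

**Theorem 2.** *Under Assumptions 1–3 with $\delta\le\delta_{\max}$, the output of Algorithm 1 satisfies*
$$\limsup_{n\to\infty}\mathrm{FDR}_n\le\frac{m_0}{m}\,\alpha\le\alpha.$$

MW write their bound with $\lim$ in place of $\limsup$, although their proof does not address whether the limit exists. The next proposition supplies this point, so that the conclusion holds exactly as they print it. It plays no part in the proof of the bound.

**Proposition 1.** *If Assumption 1 holds and $U$ has finite fourth moments, then $\mathrm{FDR}_n$ converges.*

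### 3.3 SENSITIVITY TO THE ERROR DISTRIBUTION

The entries of $\Gamma-\mathrm{Iss}(\Theta)$ are the fourth cumulants of $W$. These equal the fourth cumulants of $U$, because $X$ is Gaussian and independent of $U$. If $U$ has independent coordinates, the only ones that can be nonzero are $\mathbb EU_j^4-3D_{jj}^2$, in the diagonal positions $(jj,jj)$. Assumption 3 then says that no error has positive excess kurtosis. For example, it allows uniform errors.

Assumptions 1 and 2 alone do not give FDR control. Appendix B presents bounded errors that satisfy both assumptions and for which the limiting FDR is arbitrarily close to one.

A different standard error removes this sensitivity. In $\hat s_{uv}(d)$, replace $\mathrm{Iss}(\hat\Theta)$ by the sample covariance of the $n$ copies of $Q$. Then $\hat s_{uv}(\delta)^2\to c^\top\Gamma c$ in probability, and the proof of Theorem 1 gives a standard normal limit. For this modified procedure, the bound of Theorem 2 therefore holds with Assumption 3 reduced to finite fourth moments.

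## 4 DISCUSSION

Table 1 compares the two proofs. The saving comes from using the null hypothesis at the start. MW first derive the joint limit law of the whole matrix $\hat S_d^{-1}$ (their Lemma 1). That law has its own interest, but FDR control needs only one absent edge at a time, at the single value $d=\delta$.

*Table 1: The steps of the two proofs.*

| Step | Mingelgrin and Wang (2026) | This paper |
|---|---|---|
| Central limit theorem | $p(p+1)/2$ covariance entries | One mean in $\mathbb R^p$ |
| Matrix inversion | Delta method | Exact identity (5) |
| Variance formula | Cited Jacobian in Isserlis form | Expansion (6) |
| Partial correlation | Rescaling and a second delta method | Cancellation in (3) |
| Multiple testing | Cited finite-sample theorem | Pointwise bound (7) |

The proof of Theorem 2 uses only one property of the search set: it contains the true noise level with probability tending to one. The bound therefore also holds for any data-dependent $\delta_{\max}$ with $P(\delta_{\max}\ge\delta)\to1$. As in MW, the dimension and the distribution are fixed while $n$ grows. We make no finite-sample or high-dimensional claim.

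## References

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics*, 29(4):1165–1188.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association*, 89(427):1012–1016.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electronic Journal of Statistics*, 2:963–992.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Drton, M. (2009). Likelihood ratio tests and singularities. *Annals of Statistics*, 37(2):979–1012.

Drton, M. and Perlman, M. D. (2007). Multiple testing and error control in Gaussian graphical model selection. *Statistical Science*, 22(3):430–449.

Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. *Bernoulli*, 22(1):38–59.

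Fuller, W. A. (1980). Properties of some estimators for the errors-in-variables model. *Annals of Statistics*, 8(2):407–422.

Fuller, W. A. and Hidiroglou, M. A. (1978). Regression estimation after correcting for attenuation. *Journal of the American Statistical Association*, 73(361):99–104.

Isserlis, L. (1918). On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. *Biometrika*, 12:134–139.

Janková, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics*, 9:1205–1229.

Lauritzen, S. L. (1996). *Graphical Models*. Clarendon Press.

Lord, F. M. (1974). Significance test for a partial correlation corrected for attenuation. *Educational and Psychological Measurement*, 34(2):211–220.

Mingelgrin, S. and Wang, Y. S. (2026). Robust estimation of graphical models with measurement error: False discovery control and sensitivity analysis. In *Proceedings of the 42nd Conference on Uncertainty in Artificial Intelligence*, PMLR 337:4528–4542.

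Roverato, A. and Whittaker, J. (1998). The Isserlis matrix and its application to non-decomposable graphical Gaussian models. *Biometrika*, 85(3):711–725.

Sajadi, M. (2026). Marginal independence and sensitivity-adjusted residual-covariance testing under additive measurement error. *arXiv:2611.37736*.

Wang, R. (2022). Elementary proofs of several results on false discovery rate. *arXiv:2201.09350*.

## A PROOFS

### A.1 PROOF OF THEOREM 1

*Proof.* Let $a=\Omega e_u$ and $b=\Omega e_v$. The null hypothesis says that $b_u=0$. Define the random vector $Y\in\mathbb R^p$ by
$$Y_j=W_j\,(b^\top W)-\delta\,b_jW_j^2.$$
Its mean is $S_\delta b=\Sigma b=e_v$. By (1), its sample mean is $\hat S_\delta b+O_P(1/n)$. The central limit theorem gives
$$\sqrt n\,(\hat S_\delta b-e_v)\xrightarrow{d}\mathcal N(0,\mathrm{cov}(Y)).\tag{4}$$

By the law of large numbers, $\hat\Theta\to\Theta$ in probability. Hence $P(\hat S_\delta\succ0)\to1$. By continuity, $\hat a=\hat S_\delta^{-1}e_u\to a$ and $\hat s_{uv}(\delta)\to s_{uv}(\delta)>0$ in probability. Whenever $\hat S_\delta\succ0$,
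$$\hat a^\top(\hat S_\delta b-e_v)=b_u-\hat a_v=-(\hat S_\delta^{-1})_{uv},\tag{5}$$
which is the numerator of $T_{uv}(\delta)$. By (4) and Slutsky's lemma, $\sqrt{n-p+1}\,T_{uv}(\delta)$ has a centered normal limit with variance $\mathrm{Var}(a^\top Y)/s_{uv}(\delta)^2$.

Finally, comparing coefficients with (2) at $K=\Omega$ gives
$$a^\top Y=\sum_{j<k}(a_jb_k+a_kb_j)W_jW_k+(1-\delta)\sum_ja_jb_jW_j^2=c^\top Q.\tag{6}$$
Thus $\mathrm{Var}(a^\top Y)=c^\top\Gamma c>0$, and the limiting variance is $r^2$. □

In case (b) of Assumption 2, the definitions become $S_d=\Theta-dI$ and $M=I$. Take $Y=W(b^\top W)-\delta b$. Then (4) and (5) are unchanged, and $a^\top Y=c^\top Q-\delta a^\top b$ again has variance $c^\top\Gamma c$.

### A.2 PROOF OF THEOREM 2

*Proof.* Define a nonincreasing step function on $[0,1]$ by $g(0)=1$ and
$$g(x)=\begin{cases}1/i,&(i-1)\tau<x\le i\tau,\quad i=1,\dots,m,\\ 0,&x>m\tau.\end{cases}$$
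Its integral is $\tau H_m=\alpha/m$.

If $\hat S_\delta\succ0$, then $\delta\in\mathcal I$. Every selected pair then satisfies $\pi_{uv}(\delta)\le\pi^\star_{uv}\le|\hat E|\,\tau$, and so $g(\pi_{uv}(\delta))\ge1/|\hat E|$. Therefore
$$\frac{|\hat E\setminus E|}{\max\{|\hat E|,1\}}\le\mathbf 1\{\hat S_\delta\not\succ0\}+\sum_{u<v:\ \Omega_{uv}=0}g(\pi_{uv}(\delta)).\tag{7}$$

The expectation of the indicator tends to zero. Let $\xi\sim\mathcal N(0,1)$. By Theorem 1, each $\pi_{uv}(\delta)$ in the sum converges in distribution to $2[1-\Phi(r|\xi|)]$ for some $r\in(0,1]$. This limit has no atoms, and it is at least the uniform variable $2[1-\Phi(|\xi|)]$. Since $g$ is bounded and nonincreasing with finitely many jumps,
$$\lim_{n\to\infty}\mathbb E\,g(\pi_{uv}(\delta))\le\int_0^1g(x)\,dx=\frac\alpha m.$$
The sum in (7) has $m_0$ terms, so taking expectations completes the proof. □

### A.3 PROOF OF PROPOSITION 1

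We use the Tarski–Seidenberg theorem (Bochnak et al., 1998, Section 2.2): a set defined by real polynomial inequalities, Boolean operations, and quantifiers over real variables can be described by the signs of finitely many polynomials, without quantifiers. Semialgebraic sets and lowest-order terms are used in a similar way to obtain limit laws by Drton (2009) and Drton and Xiao (2016).

*Proof.* Put $h_n=(n-p+1)^{-1/2}$ and $Z_n=h_n^{-1}(\hat\Theta_{jk}-\Theta_{jk})_{j\le k}$. By (1) and the central limit theorem, $(h_n,Z_n)\xrightarrow{d}(0,Z)$, where $Z\sim\mathcal N(0,\Gamma)$ has a density.

The set $\hat E$ is determined by which of the inequalities $\pi^\star_{uv}\le i\tau$ hold, for $u<v$ and $1\le i\le m$. With $z_i=\Phi^{-1}(1-i\tau/2)$, such an inequality says that $\hat\Theta\succ0$ and
$$\big((\hat S_d^{-1})_{uv}\big)^2\ge h_n^2\,z_i^2\,\hat s_{uv}(d)^2\quad\text{for all }d\in[0,\delta_{\max}]\text{ with }\hat S_d\succ0.$$
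Both sides are rational functions of $(h_n,Z_n,d)$ whose denominators are powers of $\det\hat S_d$. Positive definiteness is positivity of the leading principal minors. By the Tarski–Seidenberg theorem, $\hat E$ is therefore a function of the signs of finitely many nonzero polynomials $P_\ell(h_n,Z_n)$. Neither the function nor the polynomials depend on $n$.

Divide each $P_\ell(h,z)$ by the highest power of $h$ that divides it. This changes no sign, because $h_n>0$, and it ensures that $P_\ell(0,\cdot)$ is not the zero polynomial. Then $P_\ell(0,Z)\ne0$ almost surely for every $\ell$. By the continuous mapping theorem, the vector of signs converges in distribution, and hence so does $\hat E$. Since $\hat E$ takes finitely many values, $\mathrm{FDR}_n$ converges. □

## B EXAMPLE FOR SECTION 3.3

Let $p=2$ and $\Sigma=I$, so that $E$ is empty and $\mathrm{FDR}_n=P(\pi^\star_{12}\le\alpha)$. For $\eta\in(0,1)$, set
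$$U=\eta^{-1/2}B\,(\varepsilon_1,\varepsilon_2)^\top,$$
where $B$ is Bernoulli$(\eta)$, the $\varepsilon_j$ are uniform signs, and $B,\varepsilon_1,\varepsilon_2,X$ are independent. Then $D=I$ and $\Theta=2I$, so Assumptions 1 and 2(a) hold with $\delta=1/2$. Fix any $\delta_{\max}\in[1/2,1)$.

Inverting the $2\times2$ matrix in (3) gives
$$T_{12}(d)=\frac{\hat\Theta_{12}}{\det(\hat S_d)\,\hat s_{12}(d)}.$$
At $\Theta=2I$, formula (2) gives $c_{11}=c_{22}=0$ and $c_{12}=1/\det S_d$. Also $\mathrm{Iss}(\Theta)_{12,12}=4$. The population value of the denominator is therefore $2$ for every $d\in[0,\delta_{\max}]$. By continuity and compactness, $\mathcal I=[0,\delta_{\max}]$ with probability tending to one, and the denominator converges to $2$ in probability, uniformly in $d$.

The four terms of $W_1W_2=X_1X_2+X_1U_2+U_1X_2+U_1U_2$ are centered and uncorrelated, with variances $1$, $1$, $1$ and $1/\eta$. Hence $\sqrt n\,\hat\Theta_{12}\xrightarrow{d}\mathcal N(0,3+1/\eta)$, and
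$$\lim_{n\to\infty}\mathrm{FDR}_n=2\left[1-\Phi\left(\frac{2\,\Phi^{-1}(1-\alpha/2)}{\sqrt{3+1/\eta}}\right)\right]>\alpha.$$
For $\alpha=0.05$ and $\eta=1/13$, the limit is about $0.33$. It tends to $1$ as $\eta\to0$.
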